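# LOSS OF SUPERLINEAR CONVERGENCE IN QUASI-NEWTON ALGORITHMS THAT UPDATE THE PRIMAL-DUAL HESSIAN AND USE ONE BLOCK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm implemented by Garcia Palomares and Mangasarian updates the Hessian of the Lagrangian in the primal and dual variables together, and passes only the primal block to the quadratic subproblem. At a regular solution with $q$ active constraints in $n$ variables, it is shown to be locally R-superlinearly convergent if and only if $q=0$ or $q=n$. For every other regular problem there are open cones of nearby starting points and matrices from which convergence is exactly linear, with a ratio of the order of the initial matrix error. The Broyden and Powell symmetric updates fail in the same way. For generic initial blocks with which the iteration converges without updating, the failure extends to most directions of approach once the constraints are multiplied by a small factor. Periodically restoring the three known blocks makes the original update locally Q-superlinear for every $q$.

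## 1. INTRODUCTION

We are concerned with the nonlinear program

**1.1** $\qquad\text{minimize }\{f(x)\mid g(x)\le 0\}$

where $f:R^n\to R$ and $g:R^n\to R^m$. Let $z=(x,u)$ and $L(z)=f(x)+u^Tg(x)$. Garcia Palomares and Mangasarian [9] proved that successive quadratic programming converges superlinearly when the $n\times n$ matrix in the subproblem approximates $\nabla^2L$ well enough along the steps. Their program obtains this matrix indirectly. It applies a secant update to an estimate $H$ of the whole $(n+m)\times(n+m)$ Hessian $\nabla_z^2L$, and extracts the upper left block. The justification is that $H$ converges to $\nabla_z^2L$ under suitable conditions [8].

Quasi-Newton matrices generally need not converge to the Hessian in order to give superlinear convergence [6]. One would therefore expect those conditions to be dispensable. We ask whether they are, and find that they are not.

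An example shows what can go wrong. Minimize $\frac12(a^2+b^2)-b$ subject to $b\le0$, so that the solution is $\bar z=(0,0,1)$. For small $\eta,\tau>0$ take

$$H_0=\nabla_z^2L+\eta\,\omega\omega^T,\qquad \omega=(1,1,-1)^T,\qquad z_0=\bar z+\tau(1,0,1).$$

With this matrix the iterates are $z_i=\bar z+(\eta/(1+\eta))^i\tau(1,0,1)$. Every step is orthogonal to $\omega$, so the secant equation always holds and the matrix is never corrected. The error in the block that is used is cancelled by the error in a block that is discarded.

Our main task is to show that such behavior is stable and occurs in every regular problem with $0<q<n$, where $q$ is the number of active constraints. This is theorem 3.3. Theorem 3.4 shows that it is the usual behavior when the constraints are scaled down and the initial block is generic and convergent. Theorem 3.5 shows that no scaling is needed in the smallest case: for quadratic programs with $n=2$ and $m=q=1$, the Powell symmetric update is no faster than linear from almost every nearby start. Section 4 treats $q=0$ and $q=n$ and repairs the algorithm.

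The algorithm lies between two that are known to be superlinear. One may update the whole matrix and use all of it [4], or update and use only the primal block, as Han [10] did. Later work follows Han; see [1, 13], and [11] for explicit rates under linear equality constraints. The characterizations of superlinear convergence in [2, 12], and in [14] for stabilized methods, impose a condition on the matrices without deciding whether this algorithm satisfies it. Byrd's example [5] excludes one-step superlinear convergence for matrices that are exact on the tangent space. The failure here is stronger, since it excludes every superlinear rate. It resembles a known phenomenon in adaptive control, where a wrong model can fit all the data that its own use generates [3].

For the hybrid algorithm we know of no result beyond the conditional one in [9], which our theorems do not contradict. We have not seen the thesis [8]. Its conditions for matrix convergence must exclude the runs constructed below.

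Vectors are columns, subscripts count iterations, and superscripts denote components. The symbols $\nabla$ and $\nabla^2$ refer to $x$ unless subscripted, and $\nabla g$ is $n\times m$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$. The angle between the lines through two vectors is $\angle(\cdot,\cdot)$. The letter $c$ denotes positive constants which may change from line to line.

## 2. ALGORITHM

Fix $t\in(0,1]$, $\chi\in\{0,1\}$ and an integer $p\ge1$.

**Step 1:** Choose $z_0$ and an $(n+m)\times(n+m)$ matrix $H_0$, symmetric if $\chi=1$. Set $i=0$.

**Step 2:** Let $G_i$ be the upper left $n\times n$ block of $H_i$. Let $z_{i+1}$ be a solution closest to $z_i$ of the Kuhn-Tucker conditions of the quadratic subproblem,

**2.1**
$$\nabla f(x_i)+G_i(x-x_i)+\nabla g(x_i)u=0,\qquad 0\le u\ \perp\ g(x_i)+\nabla g(x_i)^T(x-x_i)\le0 .$$

Stop if $z_{i+1}=z_i$.

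**Step 3:** Form the unit step and the secant residual

$$s_i=\frac{z_{i+1}-z_i}{\|z_{i+1}-z_i\|},\qquad r_i=\frac{\nabla_zL(z_{i+1})-\nabla_zL(z_i)}{\|z_{i+1}-z_i\|}-H_is_i .$$

Choose $v_i$ with $v_i^Ts_i=1$ and set

**2.2**
$$H_{i+1}=H_i+t\,(r_iv_i^T+\chi\,v_ir_i^T)-\chi\,t^2(s_i^Tr_i)\,v_iv_i^T .$$

Increase $i$ by one and return to step 2.

We call the update *admissible* if each $v_i$ is a linear combination of the $s_j$ with $i-p<j\le i$, with coefficients bounded by a fixed constant.

**Remark 1:** The update of [9, section 4], which we call the *GM update*, has $\chi=1$, $t<1$ and

$$v_i=\frac{C_is_i}{s_i^TC_is_i},\qquad C_i'=C_i-t\,\frac{C_is_is_i^TC_i}{s_i^TC_is_i}.$$

Here $C_i=I$ when $p$ divides $i$, and $C_i=C_{i-1}'$ otherwise. In [9] the period is $p=n+m$; we allow any period. Since $(1-t)C_i\preceq C_i'\preceq C_i$, we have $(1-t)^pI\preceq C_i\preceq I$. By induction within a period, $C_is_i$ is a bounded combination of the steps of that period. Hence the GM update is admissible.

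**Remark 2:** The choice $t=1$, $v_i=s_i$ is admissible. It gives Broyden's update for $\chi=0$ and the Powell symmetric Broyden (PSB) update for $\chi=1$. Broyden's update treats rows separately. It therefore gives the same $G_i$ when applied to the Jacobian of the Kuhn-Tucker equalities, the second option described in [9].

**Remark 3:** The stepsize rule of [9] accepts a full step whenever the new point violates the constraints by less than a fixed tolerance. It has no effect on the local runs considered here.

**Remark 4:** Replacing $g$ by $\sigma g$ with $\sigma>0$ leaves the primal solutions of 2.1 unchanged and divides the multipliers by $\sigma$. It does change the update, because it changes the direction $s_i$.

## 3. CONVERGENCE AND RATE OF CONVERGENCE OF THE ALGORITHM

Throughout, $\bar z=(\bar x,\bar u)$ is a *regular* solution. This means that $f$ and $g$ have Lipschitz second derivatives near $\bar x$, and that the Kuhn-Tucker conditions, second order sufficiency, strict complementarity and linear independence of the active gradients hold.

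Let the first $q$ constraints be the active ones, and let $N$ be the $n\times q$ matrix of their gradients at $\bar x$. Put $d=n-q$, $T=\ker N^T$ and

$$A=\nabla^2L(\bar z),\qquad K=\nabla_z^2L(\bar z),\qquad E_i=H_i-K,\qquad e_i=x_i-\bar x .$$

Choose an $n\times d$ matrix $Z$ with range $T$ and $Z^TAZ=I$. Put $Z^+=(Z^TZ)^{-1}Z^T$ and $\xi_i=Z^+e_i$.

If $Z^TGZ$ is nonsingular, there are unique matrices $M(G)$ and $U(G)$, the last $m-q$ rows of $U$ being zero, such that

**3.1** $\qquad GM+\nabla g(\bar x)U=G-A,\qquad N^TM=0.$

They describe the linearized iteration with the matrix frozen at $G$. On $T$ we have $MZ=ZB$ and $UZ=V$, where

**3.2** $\qquad B(G)=I-(Z^TGZ)^{-1},\qquad \nabla g(\bar x)V(G)=(G-A)Z-GZB(G).$

For symmetric $G$, the spectral radius of $B(G)$ is less than one exactly when $G-\frac12A$ is positive definite on $T$. Such a $G$ is called *generic* if

- the eigenvalues of $B(G)$ satisfy $|\lambda_1|>\dots>|\lambda_d|>0$, and
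- $V(G)$ has rank $\min(q,d)$ and does not annihilate the eigenvector of $\lambda_1$.

When $0<q<n$, almost every such $G$ is generic. The first requirement is clear. For the second, let $W$ be any $m\times d$ matrix whose last $m-q$ rows vanish, and put

$$D(W)=\nabla g(\bar x)WZ^++(\nabla g(\bar x)WZ^+)^T .$$

Then $Z^TD(W)Z=0$ and $D(W)Z=\nabla g(\bar x)W$. Adding $D(W)$ to $G$ thus fixes $B$ and adds $W(I-B)$ to $V$, and Fubini's theorem applies.

A run has *ratio* $\rho$ if it is infinite, converges to $\bar z$, and both $\|z_{i+1}-\bar z\|/\|z_i-\bar z\|$ and $\|e_{i+1}\|/\|e_i\|$ tend to $\rho$. A positive ratio excludes R-superlinear convergence.

**3.3 Theorem:** *Let $0<q<n$ and let the update be admissible. There are nonempty open cones $\mathcal Z$ of vectors and $\mathcal E$ of matrices (symmetric if $\chi=1$), and constants $c_1,c_2,\eta_0>0$, with the following property. Suppose that $E_0\in\mathcal E$, $\|E_0\|\le\eta_0$, and that $z_0-\bar z\in\mathcal Z$ is sufficiently small, depending on $E_0$. Then $\sum\|r_i\|<\infty$, the matrices $H_i$ converge, and the run has a ratio $\rho$ with*

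$$c_1\|E_0\|\le\rho\le c_2\|E_0\| .$$

*The cone $\mathcal E$ contains matrices that vanish outside the upper left block.*

Thus the secant residuals are summable, and yet the ratio has the same order as if no updating were done. This can happen even when the three known blocks of $H_0$ are initially exact.

**3.4 Theorem:** *Let $0<q<n$, let the update be admissible, and let $H_0$ be any fixed initial matrix whose upper left block $G$ is generic. Apply the algorithm with $g$ replaced by $\sigma g$, so that the solution is $\bar z_\sigma=(\bar x,\bar u/\sigma)$.*

*(a) There is an open subset $\Omega$ of full measure in the unit sphere of $R^{n+m}$ with the following property. For each compact $\Omega'\subset\Omega$ there are $c,\sigma_0>0$ such that, if $\sigma\le\sigma_0$ and*

$$(x_0,\sigma u_0)=\bar z+\tau\omega,\qquad\omega\in\Omega',\quad 0<\tau\le\tau_0(\sigma),$$

*then the run converges to $\bar z_\sigma$ with a ratio $\rho$, and*

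$$\sum_i\|G_{i+1}-G_i\|\le c\sigma,\qquad \bigl|\,\rho-|\lambda_1|\,\bigr|\le c\sigma .$$

*(b) Suppose also that $q\ge n/2$. There are $c,\sigma_0>0$ such that for $\sigma\le\sigma_0$ the following holds. Let $z_{-1}$ be any point sufficiently near $\bar z_\sigma$ such that $x_{-1}\ne\bar x$ and the active constraints hold with equality at $x_{-1}$. Let $z_0$ be obtained from it by step 2 with the matrix $G$. Then the conclusion of (a) holds with some $\lambda_j$ in place of $\lambda_1$.*

This covers the initialization $H_0=I$ of [9] whenever the $n\times n$ identity is generic. For example, minimize $\frac14a^2+\frac12ab+b^2-b$ subject to $\sigma b\le0$. Here $B(I)=\frac12$ and $V(I)\ne0$, so the ratio is $\frac12+O(\sigma)$.

**3.5 Theorem:** *Let $n=2$ and $m=q=1$, let $f$ be quadratic and $g$ affine, and use the PSB update. For almost every $(z_0,H_0)$ in a neighborhood of $(\bar z,K)$, the run converges to $\bar z$ and $\liminf\|e_{i+1}\|/\|e_i\|>0$.*

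The idea behind the first two theorems is the following. When the steps consist mostly of changes in $u$, the update acts mostly on the discarded blocks. Then $G_i$ moves slowly, so the directions of the steps settle down as in the power method. This makes the residuals summable, which in turn keeps the total movement of $G_i$ small. We need four lemmas, the first of which is standard.

**3.6 Lemma:** *Let $G_i$ lie in a compact set on which $Z^TGZ$ is nonsingular. If $z_i$ is near $\bar z$, then $z_{i+1}$ exists, is unique, and*

$$e_{i+1}=M(G_i)e_i+O(\|e_i\|^2),\qquad u_{i+1}-\bar u=U(G_i)e_i+O(\|e_i\|^2).$$

**Proof:** By strict complementarity, in a fixed small ball about $\bar z$ the conditions 2.1 are equivalent to a linear system. In it the first $q$ linearized constraints are equalities and the other multipliers vanish. Let $N_i$ be the matrix of the first $q$ gradients at $x_i$. By Taylor's theorem the system reads

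**3.7**
$$G_ie_{i+1}+\nabla g(x_i)(u_{i+1}-\bar u)=(G_i-A)e_i+O(\|e_i\|^2),\qquad N_i^Te_{i+1}=O(\|e_i\|^2).$$

It is uniformly nonsingular, and comparison with 3.1 gives the expansions. Every other solution of 2.1 lies outside the ball, and so is farther from $z_i$. ∎

For $0<\alpha\le1$ put $S=\operatorname{diag}(\alpha I_n,I_m)$. Put also $f_i=r_i+E_is_i$ and $\phi_i=\|f_i\|$. Since $\nabla_z^2L$ is Lipschitz,

$$\phi_i=O(\|z_i-\bar z\|+\|z_{i+1}-\bar z\|).$$

Changing the signs of $s_i,r_i,v_i$ together does not affect 2.2, so we may choose these signs freely.

**3.8 Lemma:** *Let the update be admissible, and suppose that for some choice of signs*

$$\|S^{-1}s_0\|+\sum_{i<l}\|S^{-1}(s_{i+1}-s_i)\|\le R' .$$

*Then, with $c$ depending only on $R'$ and the constants of the update,*

$$\sum_{i\le l}\|r_i\|\le c\Bigl(\|E_0S\|+\sum_{i\le l}\phi_i\Bigr),\qquad \|G_{i+1}-G_i\|\le c\alpha\|r_i\|\quad(i\le l).$$

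**Proof:** The $x$-part of each $s_i$, and hence of each $v_i$, has norm at most $c\alpha$. Also $\|v_i\|\le c$. By 2.2 this gives the bound on $G_{i+1}-G_i$, as well as $\|H_{i+1}-H_i\|\le c'\|r_i\|$ for a constant $c'$.

For $i<l$ let $\theta_i=\|S^{-1}(s_{i+1}-s_i)\|$ and $\Theta_i=\sum_{i-p<j\le i}\theta_j$. Then $\sum\Theta_i\le pR'$. By admissibility $v_i$ is within $c\Theta_i$ of a multiple of $s_i$. Since $v_i^Ts_i=1$, it follows that $\|v_i-s_i\|\le c\Theta_i$.

From 2.2,

$$E_{i+1}s_i=f_i-(1-t)(I-\chi t\,v_is_i^T)r_i ,$$

and $\|I-\chi t\,s_is_i^T\|\le1$. Put $a_i=\|E_iS\|$. Using $r_{i+1}=f_{i+1}-E_{i+1}s_i-E_{i+1}(s_{i+1}-s_i)$, we obtain

$$\|r_{i+1}\|\le(1-t+c\Theta_i)\|r_i\|+\theta_ia_{i+1}+\phi_i+\phi_{i+1},\qquad a_{i+1}\le a_i+c'\|r_i\| .$$

Hence $\Psi_i=a_i+t^{-1}(c'+1)\|r_i\|$ satisfies

$$\Psi_{i+1}+\|r_i\|\le(1+c\Theta_i)\Psi_i+c(\phi_i+\phi_{i+1}).$$

By induction,

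$$\Psi_l+\sum_{i<l}\|r_i\|\le e^{cpR'}\Bigl(\Psi_0+2c\sum_{i\le l}\phi_i\Bigr).$$

Finally $\|r_l\|\le\Psi_l$ and $\|r_0\|\le R'a_0+\phi_0$. ∎

In the next two lemmas $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ is real, with $1>|\lambda_1|>\dots>|\lambda_d|>0$.

**3.9 Lemma:** *There are $\delta_0,c>0$, depending only on $\Lambda$, with the following property. Let nonzero vectors $\xi_0,\dots,\xi_l$ satisfy $\|\xi_{i+1}-B_i\xi_i\|\le\varepsilon_i\|\xi_i\|$, where*

$$\|B_i-\Lambda\|\le\delta_0,\qquad\sum\|B_{i+1}-B_i\|\le1,\qquad\sum\varepsilon_i\le\delta_0 .$$

*Then $\sum\angle(\xi_i,\xi_{i+1})\le c$.*

**Proof:** We may assume $d>1$. For small $\delta_0$ we can write $B_i=Q_i\Lambda_iQ_i^{-1}$, where $Q_i$ is near $I$, $\Lambda_i$ is diagonal and near $\Lambda$, and both are Lipschitz functions of $B_i$. The ratios of the moduli of consecutive diagonal entries of $\Lambda_i$ are at most some fixed $\kappa<1$.

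Let $\vartheta_j(y)$ be the angle between $y$ and the span of the first $j$ coordinate axes. The function $\psi=\sum_{j<d}\vartheta_j$ is bounded, and Lipschitz with respect to $\angle$. We have $\tan\vartheta_j(\Lambda_iy)\le\kappa\tan\vartheta_j(y)$. Differentiating $\arctan(\kappa\tan\vartheta)$ with respect to $\kappa$ gives

$$\vartheta_j(y)-\vartheta_j(\Lambda_iy)\ge(1-\kappa)\sin\vartheta_j(y)\cos\vartheta_j(y).$$

For a unit vector $y$, the product on the right is at least $(1-\kappa)|y^ay^b|$ whenever $a\le j<b$. The components of $y\wedge\Lambda_iy$ are bounded multiples of the products $y^ay^b$ with $a<b$. Therefore

$$\angle(y,\Lambda_iy)\le c\,\bigl(\psi(y)-\psi(\Lambda_iy)\bigr).$$

Put $y_i=Q_i^{-1}\xi_i$ and $\beta_i=\varepsilon_i+\|B_{i+1}-B_i\|$. Then $\angle(y_{i+1},\Lambda_iy_i)\le c\beta_i$, and so

$$\angle(\xi_i,\xi_{i+1})\le c\,\bigl(\psi(y_i)-\psi(y_{i+1})\bigr)+c''\beta_i$$

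for a constant $c''$. Summation completes the proof. ∎

Let $W$ be an $m\times d$ matrix with nonzero first column. Choose a closed circular double cone $\mathcal C$ about the first axis of $R^d$, of half-angle less than $\pi/4$, and $c_0>0$, such that

**3.10** $\qquad\|W(\mu I-\Lambda^{-1})\xi\|\ge c_0\|\xi\|\qquad(\xi\in\mathcal C,\ 0\le\mu\le1).$

This is possible because $|\lambda_1|<1$. If $W$ has rank $d$, we may instead take $\mathcal C=R^d$. In either case $\Lambda$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$.

**3.11 Lemma:** *Fix an admissible update, $Z,\Lambda,W,\mathcal C$, a number $R\ge1$ and an integer $k\ge0$. There are $\alpha_0,c>0$, depending only on these data, with the following property. Consider a problem with this $Z$, numbers $0<\alpha\le\alpha_0$ and $0<\mu\le1$, and a matrix $G_*$. Suppose that*

*(H) the functions*

$$\hat B(\Delta)=\mu^{-1}B(G_*+\mu\Delta),\qquad \hat V(\Delta)=\alpha\mu^{-1}V(G_*+\mu\Delta)$$

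*are defined and $R$-Lipschitz for $\|\Delta\|\le1/R$, and $\|\hat B(0)-\Lambda\|+\|\hat V(0)-W\|\le R\alpha$.*

*Then there is $\varepsilon>0$, depending also on the problem and on $\alpha,\mu,G_*$, such that the conclusion below holds for every run satisfying*

*(i) $\|z_0-\bar z\|\le\varepsilon$, $\ \|G_0-G_*\|\le\alpha\mu$ and $\|E_0S\|\le R\mu$;*

*(ii) $u_{i+1}\ne u_i$ and $\|x_{i+1}-x_i\|\le R\alpha\|u_{i+1}-u_i\|$ for $0\le i\le k$;*

*(iii) $0\ne\xi_k\in\mathcal C$ and $\|e_k-Z\xi_k\|\le\varepsilon\|\xi_k\|$.*

*The run has a ratio $\rho$, and*

$$\sum\|r_i\|\le c\mu,\qquad\sum\|G_{i+1}-G_i\|\le c\alpha\mu,\qquad\bigl|\,\rho/\mu-|\lambda_j|\,\bigr|\le c\alpha$$

*for some $j$. If $\mathcal C$ is the circular cone, then $j=1$.*

**Proof:** Constants $c$ depend only on the fixed data. Constants in $O_*(\cdot)$ may also depend on the problem and on $\alpha,\mu,G_*$, but not on the run or the iteration number. Write $G_i=G_*+\mu\Delta_i$, $\hat B_i=\hat B(\Delta_i)$ and $\hat V_i=\hat V(\Delta_i)$. We choose a small $\delta$ from the fixed data, then $\alpha_0\le\delta$, and finally $\varepsilon$.

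We prove by induction on $l$ that

**3.12** $\qquad\sum_{i<l}\|\Delta_{i+1}-\Delta_i\|\le\delta .$

Assume 3.12 for some $l$. For $i\le l$, the matrices $\hat B_i$ and $\hat V_i$ are then within $3R\delta$ of $\Lambda$ and $W$. For small $\delta$ we have $\|\hat B_i\|\le(1+|\lambda_1|)/2$ and $\|\hat B_i^{-1}\|\le c$.

*The iterates.* For $i\le\min(k,l)+1$, lemma 3.6 gives $z_i-\bar z=O_*(\varepsilon)$. For $k\le i\le l$ put

$$\varepsilon_i=\|\xi_i\|+\|e_i-Z\xi_i\|/\|\xi_i\| ,$$

so that $\varepsilon_k=O_*(\varepsilon)$. As long as $\varepsilon_i$ is small, lemma 3.6 gives $e_{i+1}-Z\xi_{i+1}=O_*(\|\xi_i\|^2)$ and

**3.13**
$$\xi_{i+1}=\mu\hat B_i\xi_i+O_*(\varepsilon_i)\|\xi_i\|,\qquad \alpha(u_{i+1}-\bar u)=\mu\hat V_i\xi_i+O_*(\varepsilon_i)\|\xi_i\| .$$

Hence $\mu\|\xi_i\|/c\le\|\xi_{i+1}\|\le\kappa\|\xi_i\|$ with a fixed $\kappa<1$. Moreover $\xi_{i+1}\in\mathcal C$ and $\varepsilon_{i+1}=O_*(\|\xi_i\|)$. These relations therefore persist for $k\le i\le l$, and

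$$\sum_{k\le i\le l}\varepsilon_i+\sum_{i\le l}\phi_i=O_*(\varepsilon).$$

Lemma 3.9, applied to $\mu^{-i}\xi_i$, gives $\sum_{k\le i<l}\angle(\xi_i,\xi_{i+1})\le c$.

*The steps.* Put $w_i=(x_{i+1}-x_i,\ \alpha(u_{i+1}-u_i))$, so that $S^{-1}s_i=\pm w_i/\|Sw_i\|$. For $k<i\le l$, 3.13 gives

$$w_i=\Gamma_i\xi_i+O_*(\varepsilon_{i-1}+\varepsilon_i)\|\xi_i\|,\qquad\Gamma_i=\begin{bmatrix}Z(\mu\hat B_i-I)\\ \mu\hat V_i-\hat V_{i-1}\hat B_{i-1}^{-1}\end{bmatrix}.$$

The matrices $\Gamma_i$ have norm and total variation at most $c$. For small $\delta$ their lower block is within $c_0/2$ of $W(\mu I-\Lambda^{-1})$.

With suitable signs, the vectors $\pm w_i/\|\xi_i\|$ therefore have norm and total variation at most $c$. By 3.10 their $u$-parts have norm at least $c_0/4$. On such vectors the map $w\mapsto w/\|Sw\|$ is bounded and Lipschitz, uniformly in $\alpha$. For $i\le k$, condition (ii) gives $\|S^{-1}s_i\|\le R+1$. Thus the hypothesis of lemma 3.8 holds with $R'$ depending only on the fixed data.

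*The matrices.* Choose $\varepsilon$ so small that $\sum_{i\le l}\phi_i\le\mu$. Lemma 3.8 gives

$$\sum_{i\le l}\|r_i\|\le c\mu,\qquad\sum_{i\le l}\|\Delta_{i+1}-\Delta_i\|\le c\alpha .$$

If $c\alpha_0\le\delta$, this is 3.12 for $l+1$. The induction is complete, and both sums in the lemma are bounded as claimed.

*The ratio.* The matrices $\hat B_i$ and $\hat V_i$ converge, and $\|\hat B_\infty-\Lambda\|\le c\alpha$. The lines through $\xi_i$ converge, since the angles between them are summable. By 3.13 the limiting line is an eigendirection of $\hat B_\infty$. Its eigenvalue is within $c\alpha$ of some $\lambda_j$, and $j=1$ if the line lies in the circular cone. Finally

$$z_i-\bar z=(Z\xi_i,\ \alpha^{-1}\hat V_{i-1}\hat B_{i-1}^{-1}\xi_i)+o(\|\xi_i\|).$$

Hence $\|z_i-\bar z\|/\|\xi_i\|$ and $\|e_i\|/\|\xi_i\|$ have positive limits, and the ratio is $\lim\|\xi_{i+1}\|/\|\xi_i\|$. ∎

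**Proof of theorem 3.3:** Let $\Lambda=\operatorname{diag}(\frac12,\frac13,\dots,\frac1{d+1})$. Let $W$ have a one in position $(1,1)$ and zeros elsewhere, and use the circular cone. Put $D=D(W)$ and $D'=(Z^+)^T\Lambda Z^+$. For $0<\eta\le1$ and small $\alpha$, set

$$\mu=\alpha\eta,\qquad G_*=A+\eta D+\mu D' .$$

In this proof the constants in $O(\cdot)$ are independent of $\alpha$ and $\eta$.

For $G=G_*+\mu\Delta$ and $\Lambda'=\Lambda+Z^T\Delta Z$, the formulas 3.2 give

$$\hat B=(I+\mu\Lambda')^{-1}\Lambda',\qquad \nabla g(\bar x)(\hat V-W)=\alpha\bigl[(D'+\Delta)Z-GZ\hat B\bigr].$$

So (H) holds with $R$ independent of $\alpha$ and $\eta$.

Let $\xi^*$ be the first coordinate vector of $R^d$, and define

$$\mathcal E=\{\eta E\mid \eta>0,\ \|E-\operatorname{diag}(D+\alpha D',0)\|<\alpha^2\},$$

$$\mathcal Z=\{(\tau(Z\xi^*+\zeta),\,w)\mid \tau>0,\ \|\zeta\|<\alpha^2,\ \|w\|>\tau/\alpha\}.$$

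For $E_0=\eta E\in\mathcal E$, the norm $\|E_0\|$ is comparable to $\eta$, so $\eta\le1$ if $\eta_0$ is small. Also $\|G_0-G_*\|\le\alpha\mu$ and $\|E_0S\|=O(\mu)$. Thus (i) holds when $z_0$ is near $\bar z$.

We verify (ii) and (iii) with $k=1$. By 3.1, $M(G_0)$ and $U(G_0)$ are $O(\eta)$. If $z_0-\bar z\in\mathcal Z$ is so small that $\tau\le\alpha\mu$, lemma 3.6 gives

$$e_1=\tau\mu\bigl(\tfrac12Z\xi^*+O(\alpha)\bigr),\qquad u_1-\bar u=\tau\eta\bigl(W\xi^*+O(\alpha)\bigr),\qquad e_1-Z\xi_1=O(\tau^2).$$

This gives (iii) for small $\alpha$ and then small $\tau$.

Next, $\|x_1-x_0\|=O(\tau)$ and $\|u_1-u_0\|\ge\tau/(2\alpha)$, which is (ii) for $i=0$. For $z_0$ near $\bar z$, lemma 3.8 with $l=0$ gives $G_1-G_0=O(\alpha\mu)$. Hence $z_2-\bar z=O(\|e_1\|)=O(\tau\mu)$. It follows that $\|x_2-x_1\|=O(\tau\mu)$ and $\|u_2-u_1\|\ge\tau\eta/2$, which is (ii) for $i=1$.

Enlarge $R$ to cover these constants, and then fix $\alpha$ small. Lemma 3.11 gives $\sum\|r_i\|<\infty$, hence the convergence of $H_i$, and $\rho=\alpha\eta(\frac12+O(\alpha))$. ∎

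**Proof of theorem 3.4:** Multiply $Z$ by an orthogonal matrix so that $B(G)=\Lambda$ is diagonal, and put $W=V(G)$. Scaling the constraints fixes $A$, $Z$ and $B$, and divides $V$ by $\sigma$. So (H) holds for the scaled problem with $\alpha=\sigma$, $\mu=1$, $G_*=G$ and $R$ independent of $\sigma$. The matrix conditions in (i) also hold, because $\nabla_z^2L$ at the solution remains bounded as $\sigma\to0$. It remains to verify (ii) and (iii).

(a) Use the circular cone. For $\omega=(\omega^x,\omega^u)$ define

$$\omega_0=\omega,\qquad\omega_{i+1}=(M(G)\omega_i^x,\ U(G)\omega_i^x).$$

Let $\Omega$ consist of the unit vectors for which the first component of $Z^+\omega_1^x$ is nonzero and $\omega_{i+1}^u\ne\omega_i^u$ for all $i$. Each requirement excludes a linear subspace. These subspaces are proper, as is shown by $\omega=(Z\xi^*,W\xi^*/\lambda_1)$, for which $\omega_i=\lambda_1^i\omega$. So $\Omega$ has full measure.

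For $\omega\in\Omega$, the vector $Z^+\omega_i^x$ enters the interior of $\mathcal C$ at some $i\ge2$ and stays there. From then on $\omega_{i+1}^u\ne\omega_i^u$ is automatic by 3.10. Hence $\Omega$ is open. On a compact subset $\Omega'$ there is one $k\ge2$ for which all the vectors $Z^+\omega_k^x$ are interior to $\mathcal C$. On $\Omega'$ the norms $\|\omega_{i+1}^u-\omega_i^u\|$, $i\le k$, are bounded away from zero.

Let $i\le k$, and suppose that $G_j=G+O(\sigma)$ for $j\le i$. By remark 4 and lemma 3.6, for $\tau$ small depending on $\sigma$,

$$(x_j,\sigma u_j)-\bar z=\tau(\omega_j+O(\sigma))\qquad(j\le i+1).$$

For small $\sigma$ this gives (ii) up to index $i$. Lemma 3.8 then gives $G_{i+1}=G+O(\sigma)$. By induction (ii) holds up to $k$, with $R$ independent of $\sigma$. The same expansion gives $\xi_k\in\mathcal C$ and $\|\xi_k\|\ge\tau/c$, while $e_k-Z\xi_k=O(\tau^2)$. So (iii) holds, and lemma 3.11 applies.

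(b) Now $W$ has rank $d$, and we take $\mathcal C=R^d$ and $k=0$. Since the active constraints vanish at $x_{-1}$, we have $e_{-1}=Z\xi+O(\|\xi\|^2)$ with $\xi\ne0$. Lemma 3.6 gives, up to terms $O(\|\xi\|^2)$,

$$e_0=Z\Lambda\xi,\qquad x_1-x_0=Z(\Lambda-I)\Lambda\xi,\qquad\sigma(u_1-u_0)=W(\Lambda-I)\xi .$$

As $W(\Lambda-I)$ is injective, (ii) and (iii) hold for all small $\xi\ne0$. ∎

**Proof of theorem 3.5:** Since $L$ is quadratic, $f_i=0$ and

$$E_{i+1}=(I-s_is_i^T)E_i(I-s_is_i^T).$$

Thus $\|E_i\|$ does not increase, and lemma 3.6 gives convergence from a neighborhood of $(\bar z,K)$.

The algorithm commutes with rigid motions of $x$. We may therefore take $x=(y,y')$, $\bar x=0$ and $g=\gamma y'$ with $\gamma\neq0$. Let $a_i$ and $b_i$ be the $(1,1)$ and $(2,1)$ entries of $E_i$. The quantities $y_i$ and $b_2$ are rational functions of $(z_0,H_0)$. For the runs constructed in the proof of theorem 3.3, $y_i\ne0$ for all $i\ge1$. For those runs also $b_2\ne0$, because $G_2-A=\eta(D+O(\alpha))$. Hence these quantities are all nonzero for almost every start, and we consider such a start.

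For $i\ge1$ we have $y_i'=0$, and 2.1 gives

**3.14**
$$y_{i+1}=\frac{a_i\,y_i}{A_{11}+a_i},\qquad\gamma(u_{i+1}-\bar u)=\Bigl(A_{11}\frac{b_i}{a_i}-A_{12}\Bigr)y_{i+1}.$$

In particular $a_i\ne0$. Write $s_i=(\cos\varphi_i,0,\sin\varphi_i)$ and $n_i=(\sin\varphi_i,0,-\cos\varphi_i)$. Put $\pi_i=n_i^TE_in_i$ and $\beta_i=(0,1,0)E_in_i$. The formula for $E_{i+1}$ gives

$$a_{i+1}=\pi_i\sin^2\varphi_i,\qquad b_{i+1}=\beta_i\sin\varphi_i,$$

$$\pi_{i+1}=\pi_i\cos^2(\varphi_{i+1}-\varphi_i),\qquad\beta_{i+1}=\beta_i\cos(\varphi_{i+1}-\varphi_i).$$

Hence $a_i=hb_i^2$ for $i\ge2$, with a constant $h\ne0$. By 3.14 it suffices to prove that $\inf_{i\ge2}|b_i|>0$.

Put $\kappa_i=\cot\varphi_i=(y_{i+1}-y_i)/(u_{i+1}-u_i)$. For $i\ge3$, the formulas above give

$$\kappa_i=F(b_i,b_{i-1}),\qquad F(b,b')=\frac{\gamma hb'}{A_{11}+h(b^2-bb'-A_{12}b')},$$

$$\frac{b_{i+1}}{b_i}=1-\frac{\kappa_i(\kappa_i-\kappa_{i-1})}{1+\kappa_i^2}.$$

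The function $F$ is smooth near the origin and vanishes there. The sequence $|\beta_i|$ is nonincreasing, so there are two cases.

Suppose first that $\beta_i\to0$. Then $b_i\to0$ and $\kappa_i\to0$, so

$$|b_{i+1}-b_i|\le o(1)\bigl(|b_i-b_{i-1}|+|b_{i-1}-b_{i-2}|\bigr).$$

The differences of the $b_i$, and hence of the $\kappa_i$, are then absolutely summable. So $\sum|b_{i+1}/b_i-1|<\infty$. No $b_i$ vanishes, so $b_i$ has a nonzero limit, which is a contradiction.

Therefore $|\beta_i|$ has a positive limit, and $\sin(\varphi_{i+1}-\varphi_i)\to0$. Suppose that $b_i\to0$ along a subsequence. Along it $\sin\varphi_{i-1}\to0$, and hence also $\sin\varphi_{i-2}\to0$ and $\sin\varphi_i\to0$. Then $b_{i-1}\to0$, so $\kappa_i=F(b_i,b_{i-1})\to0$. This contradicts $\sin\varphi_i\to0$. ∎

## 4. CONSEQUENCES FOR COMPUTATIONAL IMPLEMENTATION

The GM update is restarted every $p$ iterations by setting $C_i=I$. We call it *refreshed* if at each restart the upper right, lower left and lower right blocks of $H_i$ are also overwritten by $\nabla g(x_i)$, $\nabla g(x_i)^T$ and $0$. This needs no additional evaluations. The next proof uses the bounded deterioration technique of [4], which Han [10] applied to constrained problems. Projecting an updated matrix onto its known structure is an idea developed in [7].

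**4.1 Theorem:** *Let $\bar z$ be regular and let $(z_0,H_0)$ be sufficiently near $(\bar z,K)$. With the GM update, refreshed or not, the run terminates at $\bar z$ or converges to it. The convergence is R-quadratic if $q=n$. It is Q-superlinear if $q=0$, and it is Q-superlinear for every $q$ if the update is refreshed.*

**Proof:** Put $P_i=I-ts_iv_i^T$. Before any overwriting, 2.2 gives $E_{i+1}=P_i^TE_iP_i+O(\phi_i)$. Define

$$\tilde E=C_i^{-1/2}E_iC_i^{-1/2},\qquad \nu_i=\|\tilde E\|_F,\qquad w=\frac{C_i^{1/2}s_i}{\|C_i^{1/2}s_i\|},\qquad J=I-tww^T .$$

Then $C_i'=C_i^{1/2}JC_i^{1/2}$ and $P_i=C_i^{-1/2}JC_i^{1/2}$. Hence

$$\|(C_i')^{-1/2}P_i^TE_iP_i(C_i')^{-1/2}\|_F^2=\|J^{1/2}\tilde EJ^{1/2}\|_F^2\le\|\tilde EJ^{1/2}\|_F^2=\nu_i^2-t\|\tilde Ew\|^2 .$$

Since $C_i\preceq I$, we have $\|\tilde Ew\|\ge\|E_is_i\|$. Since $C_i'\preceq I$, a restart does not increase the weighted norm. At a restart that norm is the Frobenius norm, which overwriting increases by at most $O(\|e_{i+1}\|)$. In all cases, therefore,

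**4.2** $\qquad\nu_{i+1}\le(\nu_i^2-t\|E_is_i\|^2)^{1/2}+c(\|z_i-\bar z\|+\|z_{i+1}-\bar z\|),$

where we may take $c\ge1$.

By lemma 3.6 there is $\delta>0$ such that $\nu_i\le2\delta$ and $\|z_i-\bar z\|\le\delta$ imply $\|z_{i+1}-\bar z\|\le\frac12\|z_i-\bar z\|$. If $\nu_0\le\delta$ and $3c\|z_0-\bar z\|\le\delta$, then 4.2 shows by induction that these inequalities hold throughout the run. The run can then terminate only at $\bar z$. If it is infinite, squaring and summing 4.2 gives $E_is_i\to0$, and so $r_i\to0$.

If $q=n$, then $M=0$. Lemma 3.6 gives $e_{i+1}=O(\|e_i\|^2)$ and $u_{i+1}-\bar u=O(\|e_i\|)$, which is R-quadratic convergence.

For the remaining cases, 3.7 implies

$$\|z_{i+1}-\bar z\|\le c\|(G_i-A)(x_{i+1}-x_i)\|+O(\|e_i\|^2).$$

Let $E_i^{xu}$ be the upper right block of $E_i$. Since $E_is_i\to0$,

$$(G_i-A)(x_{i+1}-x_i)=-E_i^{xu}(u_{i+1}-u_i)+o(\|z_{i+1}-z_i\|).$$

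If $q=0$, then $u_{i+1}=u_i=0$ for $i\ge1$. If the update is refreshed, then $E_i^{xu}=O(\|e_i\|)$ at each restart, and this block changes by $O(\|r_i\|)$ at each of the fewer than $p$ steps that follow. Hence $E_i^{xu}\to0$. In both cases $\|z_{i+1}-\bar z\|=o(\|z_i-\bar z\|)$. ∎

Theorems 3.3 and 4.1 together answer the question raised in the introduction.

**4.3 Corollary:** *Let $\bar z$ be regular, and use the unrefreshed GM update with any $t\in(0,1)$ and any period. There is a neighborhood of $(\bar z,K)$ from which every run terminates at $\bar z$ or converges to it R-superlinearly if and only if $q=0$ or $q=n$.*

We have not decided whether linear convergence occurs from almost every nearby start for a general problem with $0<q<n$ and no scaling. Theorem 3.5 proves this only for the PSB update on quadratic programs in two variables with one constraint. The symmetric rank one and BFGS updates are not covered by our theorems.
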